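# Convergence and sharp complexity of the augmented self-scaling BFGS method for nonconvex functions with uniformly continuous gradient

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jourak, Nezhadhosein and Rahpeymaii [J. Math. Model. 11, 323–342, (2023)] equipped the augmented self-scaling memoryless BFGS update with three scaling parameters. They proved convergence under Wolfe line searches for uniformly convex functions with Lipschitz gradient. Here both hypotheses are removed, without restarts, skipped updates or a modified gradient difference. Suppose that the term $C\|g_k\|^p$ of the augmentation has $C>0$. Then $\liminf\|g_k\|=0$ for every function that is bounded below and has a uniformly continuous gradient on the initial level set. This includes every $C^1$ function with a bounded level set. The number of iterations needed to reach $\|g_k\|<\varepsilon$ is bounded explicitly through the modulus of continuity, and it is $O(\varepsilon^{-p-2/\nu})$ for $\nu$-Hölder gradients. For an Armijo constant $\delta\le1/2$, planar examples match the bound for every concave modulus, up to constant factors and a constant rescaling of $\varepsilon$. For $p>0$ and $\delta<1/2$, the lower limit cannot be replaced by a limit, even for $C^\infty$ functions.

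*Keywords:* Unconstrained optimization, augmented BFGS, global convergence, worst-case complexity.
*AMS Subject Classification 2010:* 90C53, 90C30, 65K05

## 1 Introduction and motivation

We are concerned with minimizing a continuously differentiable function $f:\mathbb R^n\to\mathbb R$, where $n\ge2$. Write $f_k=f(x_k)$ and $g_k=\nabla f(x_k)$. A quasi-Newton (QN) method with line search (LS) generates

$$x_{k+1}=x_k+\alpha_kd_k,\qquad B_kd_k=-g_k,\qquad k\ge0, \tag{1}$$

where $B_k$ is symmetric positive definite. The step length $\alpha_k>0$ is required to satisfy the Wolfe conditions

$$f_{k+1}\le f_k+\delta\alpha_kg_k^Td_k, \tag{2}$$

$$g_{k+1}^Td_k\ge\sigma g_k^Td_k, \tag{3}$$

for fixed $0<\delta<\sigma<1$. We put $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$.

With such steps the BFGS method converges on smooth convex functions with bounded level sets [15], but it can fail on nonconvex functions [6]. Diao [7] recently showed that BFGS and its limited-memory versions can fail for every pair of Wolfe constants, on a function that is bounded below and has a Lipschitz gradient.

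One remedy, due to Li and Fukushima [11], is to shift the secant equation. In the form given by Arazm et al. [3], the shifted equation is $B_{k+1}s_k=y_k+\tau_ks_k$, where

$$\tau_k=\tau\frac{\max\{\theta_k,0\}}{\|s_k\|^2}+C\|g_k\|^p,\qquad \theta_k=2(f_k-f_{k+1})+s_k^T(g_k+g_{k+1}). \tag{4}$$

Throughout, $\tau\ge0$, $p\ge0$ and $C>0$. Aminifard et al. [1] enforced this equation by adding a rank-one term to the BFGS matrix. The self-scaling memoryless form of their update, called SMABFGS, is

$$B_{k+1}=\frac1{v_k}\Big(I-\frac{s_ks_k^T}{\|s_k\|^2}\Big)+\frac{y_ky_k^T}{s_k^Ty_k}+\tau_k\frac{s_ks_k^T}{\|s_k\|^2},\qquad v_k>0. \tag{5}$$

Following Andrei's idea of clustering eigenvalues [2], Jourak et al. [9] chose $v_k$ from the trace (TR), the determinant (DT) or a measure function (MF) of (5). They named the resulting algorithm NSMA. Their main result [9, Theorem 1] is that $\liminf\|g_k\|=0$ if the level set is bounded and, near it, $f$ is uniformly convex with Lipschitz gradient. For general functions they indicate, with reference to [1], that convergence can be obtained after replacing $y_k$ by $y_k+\tau_ks_k$ in the update. That replacement changes the algorithm, and the Lipschitz assumption remains.

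Convergence without a Lipschitz gradient has been established for other methods, such as Mannel's cautious limited-memory BFGS method [12] and the conjugate gradient method of Li, Ni and Zhang [10]. These methods control the angle between $d_k$ and $-g_k$ directly, by discarding secant pairs or by capping the conjugate gradient parameter, and their authors obtain $\|g_k\|\to0$. The update (5) has no such safeguard. Its denominator $s_k^Ty_k$ is not shifted, so on a nonconvex function its condition number has no a priori bound.

We show that NSMA nevertheless needs neither convexity nor a Lipschitz gradient.

* If $f$ is bounded below and $\nabla f$ is uniformly continuous on the level set, then $\liminf\|g_k\|=0$ for all Wolfe steps, with an explicit iteration bound that is independent of $n$ (Theorem 1). The result holds for a whole interval of scaling parameters. This interval contains TR, DT and, for $n\ge3$, MF, as defined in Section 2.
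* For $\delta\le1/2$, the bound is sharp for every concave modulus of continuity, up to constant factors and a constant rescaling of the tolerance (Theorem 2). For Lipschitz gradients the worst case is $\Theta(\varepsilon^{-2-p})$. This is $\Theta(\varepsilon^{-3})$ for the value $p=1$ used in the experiments of [9].
* For $p>0$ and $\delta<1/2$, the full limit $\|g_k\|\to0$ can fail on a coercive $C^\infty$ function (Theorem 3).

We know of no earlier complexity bound, upper or lower, for this method.

Two classical ideas enter the upper bound. The first is that short steps turn the direction back toward $-g_k$, as in Property (∗) of Gilbert and Nocedal [8]. The second is to multiply one-step estimates over all iterations, as Powell did [15]. The lower bound extends Diao's zigzag orbit [7] to the shifted secant equation, and uses Hermite interpolation in the manner of Cartis et al. [5].

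Section 2 studies the update and its scaling parameters. Section 3 contains the convergence analysis, Section 4 the worst-case examples, and Section 5 the conclusions.

## 2 The SMABFGS update and its scaling parameters

In this section $s_k^Ty_k>0$ and $\tau_k>0$. Define

$$a_k=\frac{s_k^Ty_k}{\|s_k\|^2},\qquad b_k=\frac{\|y_k\|^2}{s_k^Ty_k},\qquad m_k=a_k+\tau_k,\qquad M_k=b_k+\tau_k .$$

The Cauchy–Schwarz inequality gives $0<a_k\le b_k$. Put $A_k=\tau_k(b_k-a_k)$. The first parameter of [9] is $v_k^{TR}=1/M_k$. The parameters $v_k^{DT}$ and $v_k^{MF}$ are, respectively, the positive roots of

$$A_kv^2+m_kv-1=0, \tag{6}$$

$$(n-2)A_kM_kv^2+(n-1)(m_kM_k-2A_k)v-(n-1)m_k=0; \tag{7}$$

see [9, (21), (23), (31)]. The root formula for MF in [9] divides by $n-2$, and we assume $n\ge3$ whenever MF is used.

In [9], the difference $b_k-a_k$ is also truncated to an interval $[\varepsilon_0,1/\varepsilon_0]$. We allow this truncation in the definition of $A_k$, and $\varepsilon_0=0$ means that it is not used. In either case

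$$0\le A_k\le\tau_k(b_k-a_k+\varepsilon_0). \tag{8}$$

The printed root formulas [9, (26), (32)] truncate only their denominators, and the second denominator lacks a factor $\tau_k$. Read literally, they give $v_k=0$ when $y_k$ is parallel to $s_k$, so that (5) is undefined. We therefore work with the equations (6) and (7) that these formulas are meant to solve.

We call $v_k$ *admissible* if

$$\frac{m_k}4\le\frac1{v_k}\le M_k+\varepsilon_0. \tag{9}$$

When a single iteration is considered, we drop the index $k$ (except in $\tau_k$) and write $w=1/v_k$ and $B=B_{k+1}$.

**Lemma 1.** *The three parameters are admissible. More precisely, $M/4\le w\le M$ for TR and MF, and $m\le w\le M+\varepsilon_0$ for DT.*

*Proof.* For TR we have $w=M$. For DT, equation (6) reads $w=m+A/w$. Hence $w\ge m\ge\tau_k$, and (8) gives $w\le m+b-a+\varepsilon_0=M+\varepsilon_0$.

Let $P(v)$ be the left side of (7). It is negative at $0$, and it is either a convex quadratic or an increasing affine function. So it has exactly one positive root. Since

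$$P(1/M)=-\frac{nA}M\le0,\qquad P(4/M)=\frac{8(n-3)A}M+3(n-1)m>0,$$

this root lies in $[1/M,4/M]$. □

Next we invert $B$. Put $t=\|s\|$ and $e=s/t$, and write $y/t=ae+c$ with $c\perp e$. Then

$$\|y\|^2=abt^2,\qquad \|c\|^2=a(b-a).$$

With respect to the splitting $\mathbb R^n=\operatorname{span}\{e\}\oplus e^\perp$, the matrix $B$ and the Schur complement $T$ of its first entry are

$$B=\begin{pmatrix}m&c^T\\ c&wI+cc^T/a\end{pmatrix},\qquad T=wI+\frac{\tau_k}{am}cc^T .$$

For a vector $g=g_ee+g_\perp$ with $g_\perp\perp e$, set

$$\tilde g=g_\perp-\frac{g_e}mc,\qquad z=T^{-1}\tilde g.$$

Block elimination gives

$$B^{-1}g=\frac{g_e-c^Tz}m\,e+z,\qquad g^TB^{-1}g=\frac{g_e^2}m+\tilde g^Tz. \tag{10}$$

**Lemma 2.** *If $v_k$ is admissible, then*

$$\lambda_{\max}(B)\le\max\{w,\tau_k\}+b\le2b+\tau_k+\varepsilon_0,\qquad \lambda_{\min}(B)\ge\frac{\tau_k}4,\qquad \|B^{-1}\|\le\frac1m\Big(1+\frac Mw\Big).$$

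*Proof.* The matrix $w(I-ee^T)+\tau_kee^T$ has eigenvalues $w$ and $\tau_k$. The remaining term of (5) is positive semidefinite with norm $b$. Together with (9), this proves the first two assertions.

For the third, note that

$$\|\tilde g\|^2\le\Big(1+\frac{\|c\|^2}{m^2}\Big)\|g\|^2\le\Big(1+\frac{b-a}m\Big)\|g\|^2=\frac Mm\|g\|^2 .$$

Now use $\tilde g^Tz\le\|\tilde g\|^2/w$ in (10). □

The method under study is the following. It has no stopping tolerance, because we shall count the iterations needed to reach any given one.

**Algorithm 1** (NSMA with an admissible scaling parameter).

**Input.** A point $x_0$ and constants $0<\delta<\sigma<1$, $C>0$ and $\tau,p,\varepsilon_0\ge0$. Put $d_0=-g_0$ and $k=0$.
**Step 1.** Stop if $g_k=0$.
**Step 2.** Take any $\alpha_k>0$ satisfying (2)–(3), and put $x_{k+1}=x_k+\alpha_kd_k$.
**Step 3.** Compute $\tau_k$ from (4). Take any $v_k$ satisfying (9), for instance $v_k^{TR}$, $v_k^{DT}$ or $v_k^{MF}$.
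**Step 4.** Put $d_{k+1}=-B_{k+1}^{-1}g_{k+1}$, with $B_{k+1}$ from (5).
**Step 5.** Increase $k$ by one and return to Step 1.

## 3 Convergence analysis

By a *modulus* we mean a concave increasing bijection $\omega:[0,\infty)\to[0,\infty)$.

**Assumption 1.** *The function $f\in C^1(\mathbb R^n)$ satisfies $f(x_0)-\inf f\le\Delta<\infty$. On the level set $S=\{x:f(x)\le f(x_0)\}$ there is a modulus $\omega$ such that*

$$\|\nabla f(x)-\nabla f(x')\|\le\omega(\|x-x'\|),\qquad x,x'\in S. \tag{11}$$

Assumption 1 holds for every $C^1$ function whose level set $S$ is bounded. Indeed, $S$ is then compact, so $f$ is bounded below and $\nabla f$ is bounded and uniformly continuous on $S$. For each $j\ge1$ there is therefore an $L_j\ge0$ such that the left side of (11) is at most $1/j+L_j\|x-x'\|$. We may take $\omega(t)=t+\inf_j(1/j+L_jt)$.

Under Assumption 1, Wolfe steps exist along every descent direction [14, Lemma 3.1], and they give $s_k^Ty_k>0$. By Lemma 2 the algorithm is well defined, and by (2) its iterates lie in $S$. Statements about limits refer to runs that do not stop.

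We use the notation

$$\kappa=\frac1{1-\sigma},\qquad t_k=\|s_k\|,\qquad \Delta_k=f_k-f_{k+1},\qquad q_k=\frac{\|g_k\|\|d_k\|}{-g_k^Td_k}.$$

Thus $q_k\ge1$ is the reciprocal of the cosine of the angle between $d_k$ and $-g_k$, and $q_0=1$.

A symmetric positive definite matrix $P$ satisfies $u^TPu\ge\lambda_{\min}(P)\|u\|^2$ and $u^TPu\ge\|Pu\|^2/\lambda_{\max}(P)$. Multiplying these inequalities gives

$$\|u\|\|Pu\|\le\sqrt{\operatorname{cond}(P)}\;u^TPu,\qquad\text{and hence}\qquad q_{k+1}^2\le\operatorname{cond}(B_{k+1}). \tag{12}$$

**Lemma 3.** *Every iteration satisfies*

$$\Delta_k\ge\frac{\delta t_k\|g_k\|}{q_k},\qquad a_kt_k\ge\frac{\|g_k\|}{\kappa q_k},\qquad \frac{|g_{k+1}^Ts_k|}{t_k}\le\kappa a_kt_k. \tag{13}$$

*Proof.* Since $-g_k^Ts_k=t_k\|g_k\|/q_k$, the first inequality is (2). Condition (3) gives $-g_k^Ts_k\le\kappa s_k^Ty_k$, which is the second. The third follows from $-\kappa s_k^Ty_k\le g_k^Ts_k\le g_{k+1}^Ts_k\le s_k^Ty_k$. □

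The next lemma replaces Lipschitz continuity. It shows that a small change of the gradient improves the angle, however ill-conditioned $B_{k+1}$ may be.

**Lemma 4.** *If $2\kappa(\|y_k\|+\varepsilon_0t_k)\le\|g_{k+1}\|$, then*

$$q_{k+1}\le6\kappa\frac{\|y_k\|}{\|g_k\|}\,q_k .$$

*Proof.* We apply (10) to $g=g_{k+1}$. Put $E=g^TB^{-1}g$ and

$$\rho=\sqrt{\frac ba}=\frac{\|y\|}{at}=\sqrt{1+\frac{\|c\|^2}{a^2}}\ge1 .$$

By (10),

$$q_{k+1}\le\frac{\|g\|}E\Big(\|z\|+\frac{|c^Tz|}m+\frac{|g_e|}m\Big). \tag{14}$$

We have $g-\tilde g=g_e(e+c/m)$, and $|g_e|\le\kappa at$ by (13). Hence

$$\|g-\tilde g\|\le\kappa at\rho=\kappa\|y\|\le\|g\|/2,$$

so that $\|g\|\le2\|\tilde g\|$. We show that each of the three terms in (14) is at most $2\rho$.

For the first term, $w\ge m/4$ and $4a\tau_k\le m^2$ give

$$\operatorname{cond}(T)\le1+\frac{\tau_k\|c\|^2}{amw}\le1+\frac{\|c\|^2}{a^2}=\rho^2 .$$

By (12), $\|\tilde g\|\|z\|\le\rho\,\tilde g^Tz\le\rho E$. So the first term is at most $2\rho$.

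For the second term, observe that $Tc=\lambda_{\max}(T)c$. Therefore

$$\|\tilde g\|\,|c^Tz|\le\|c\|\frac{\|\tilde g\|^2}{\lambda_{\max}(T)}\le\|c\|\,\tilde g^Tz\le\|c\|E .$$

Since $\|c\|/m\le\rho$, the second term is at most $2\rho$.

For the third term, we use $E\ge\|g\|^2/\lambda_{\max}(B)$ and Lemma 2. We also have $\tau_k|g_e|\le m\|g\|$, $|g_e|\le\kappa mt$ and $bt=\rho\|y\|$. Thus

$$\frac{\|g\||g_e|}{mE}\le\frac{(\tau_k+2b+\varepsilon_0)|g_e|}{m\|g\|}\le1+\frac{\kappa(2\rho\|y\|+\varepsilon_0t)}{\|g\|}\le1+\rho\le2\rho .$$

It follows that $q_{k+1}\le6\rho$. Finally, $\rho=\|y\|/(at)\le\kappa\|y\|q_k/\|g_k\|$ by (13). □

We can now prove the main result.

**Theorem 1.** *Let Assumption 1 hold and let $C>0$. For $\varepsilon>0$, define $r>0$ by*

$$\omega(r)+\varepsilon_0r=\frac{(1-\sigma)\varepsilon}{12}. \tag{15}$$

*If a run of Algorithm 1 has $\|g_k\|\ge\varepsilon$ for $0\le k\le N$, then*

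$$N\le\frac\Delta\delta\Big(\frac8{\varepsilon r}+\frac1{C\varepsilon^pr^2}\Big). \tag{16}$$

*Consequently, either the algorithm stops at a stationary point or $\liminf_{k\to\infty}\|g_k\|=0$. In particular, this holds for TR, DT and MF on every $C^1$ function with a bounded level set $S$.*

*Proof.* Denote the right side of (16) by $\Gamma\Delta$. We claim that

$$q_{k+1}\le2^{\Gamma\Delta_k-1}q_k,\qquad 0\le k<N. \tag{17}$$

Suppose first that $t_k\le r$. By (11) and (15), $\|y_k\|+\varepsilon_0t_k\le\varepsilon/(12\kappa)$. Lemma 4 applies and gives $q_{k+1}\le q_k/2$, which implies (17).

Now suppose that $t_k>r$, and put $U=t_kq_k/r\ge1$. The concavity of $\omega$ and (15) give

$$\|y_k\|\le\frac{t_k}r\,\omega(r)\le\frac{\varepsilon t_k}{12\kappa r},\qquad \varepsilon_0\le\frac{\varepsilon U}{12r}.$$

By the second inequality in (13),

$$b_k=\frac{\|y_k\|^2}{a_kt_k^2}\le\frac{\kappa q_k\|y_k\|^2}{\varepsilon t_k}\le\frac{\varepsilon U}{144r}.$$

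Hence $8b_k+4\varepsilon_0\le\varepsilon U/(2r)$. From (12), Lemma 2 and $\tau_k\ge C\varepsilon^p$ we obtain

$$q_{k+1}^2\le4+\frac{8b_k+4\varepsilon_0}{\tau_k}\le U\Big(4+\frac\varepsilon{2C\varepsilon^pr}\Big).$$

The first inequality in (13) gives $U\le q_k^2\Delta_k/(\delta\varepsilon r)$. Therefore

$$\frac{4q_{k+1}^2}{q_k^2}\le\frac{\Delta_k}\delta\Big(\frac{16}{\varepsilon r}+\frac2{C\varepsilon^pr^2}\Big)=2\Gamma\Delta_k\le2^{2\Gamma\Delta_k},$$

and (17) holds in this case too.

Multiplying the inequalities (17), and using $q_0=1$ and $\sum_k\Delta_k\le\Delta$, we get

$$1\le q_N\le2^{\Gamma\Delta-N}.$$

This is (16). If a run were infinite with $\liminf\|g_k\|>0$, then $\varepsilon=\inf_k\|g_k\|$ would be positive and (16) would hold for every $N$, which is impossible. The last assertion follows from Lemma 1 and the remark after Assumption 1. □

**Corollary 1.** *If Assumption 1 holds with $\omega(t)=Lt^\nu$, $0<\nu\le1$, then Algorithm 1 reaches $\|g_k\|<\varepsilon$ in $O(\varepsilon^{-p-2/\nu})$ iterations as $\varepsilon\to0$. For $\nu=1$, the bound (16) reads*

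$$N\le\frac\Delta\delta\Big(\frac{96\kappa(L+\varepsilon_0)}{\varepsilon^2}+\frac{144\kappa^2(L+\varepsilon_0)^2}{C\varepsilon^{2+p}}\Big).$$

*Proof.* For small $\varepsilon$ we have $r\le1$, so (15) gives $r^\nu\ge\varepsilon/(12\kappa(L+\varepsilon_0))$. For $\nu=1$, equality holds for all $\varepsilon$. Substitute this into (16), and note that $1+1/\nu\le p+2/\nu$. □

For $p=0$ and $\nu=1$ the order is $\varepsilon^{-2}$, which is the best possible dimension-independent order for first-order methods [4].

We close the section with two complements under the stronger kinds of hypothesis used in [9].

**Proposition 1.** *Let $S$ be bounded, let $\nabla f$ be $L$-Lipschitz on $S$, and let TR or MF be used. Then $\min\{\|g_k\|,\|g_{k+1}\|\}\to0$. If $p=0$, then $\|g_k\|\to0$.*

*Proof.* We keep the notation of (14), whose derivation did not use the hypothesis of Lemma 4. By Lemmas 1 and 2,

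$$E\ge\frac{\|g\|^2}{2M},\qquad E\ge z^TTz\ge\frac M4\|z\|^2 .$$

Hence $\|g\|\|z\|\le3E$. Moreover, $\|c\|\le L$ and $b|g_e|\le\kappa abt\le\kappa L\|y\|$. So (14) gives

$$q_{k+1}\le3\Big(1+\frac Lm\Big)+\frac{2M|g_e|}{m\|g\|}\le5+\frac L{\tau_k}\Big(3+\frac{2\kappa\|y_k\|}{\|g_{k+1}\|}\Big).$$

The vectors $y_k$ are bounded. Thus $q_{k+1}$ is bounded on any set of indices on which $\tau_k$ and $\|g_{k+1}\|$ are bounded away from zero.

On the other hand, (13) and $a_k\le L$ give Zoutendijk's inequality $\Delta_k\ge\delta\|g_k\|^2/(\kappa Lq_k^2)$. Hence $\|g_k\|/q_k\to0$, and every such set of indices is finite. Both claims follow from $\tau_k\ge C\|g_k\|^p$. □

**Proposition 2.** *Let $f$ be uniformly convex on $\mathbb R^n$ with constant $\zeta>0$, with $L$-Lipschitz gradient and minimum value $f_*$. Then*

$$f_N-f_*\le\Big(1-\frac{2\delta\zeta}{\kappa\Lambda}\Big)^N(f_0-f_*),$$

*where $\Lambda=10L$ for TR and MF, and $\Lambda=4(L+\varepsilon_0)^2/\zeta$ for DT.*

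*Proof.* We may assume $g_N\ne0$. We use the standard inequalities $\zeta\le a_k\le b_k\le L$ and $\|g_k\|^2\ge2\zeta(f_k-f_*)$; see [13, Section 2.1].

For TR and MF, Lemmas 1 and 2 give $\operatorname{cond}(B)\le10M/m\le10b/a$. For DT they give $\operatorname{cond}(B)\le4(M+\varepsilon_0)^2/m^2\le4(b+\varepsilon_0)^2/a^2$. In all three cases, (12) and (13) yield

$$q_{k+1}^2\le\frac\Lambda{a_k}\le\frac{\kappa\Lambda q_k^2\Delta_k}{\delta\|g_k\|^2}.$$

So the numbers $u_k=\Delta_k/(f_k-f_*)\in(0,1)$ satisfy

$$u_k\ge\frac{2\delta\zeta}{\kappa\Lambda}\cdot\frac{q_{k+1}^2}{q_k^2}.$$

Since $q_N\ge q_0$, the geometric mean of $u_0,\dots,u_{N-1}$ is at least $2\delta\zeta/(\kappa\Lambda)$, and so is their arithmetic mean $\bar u$. Finally,

$$\frac{f_N-f_*}{f_0-f_*}=\prod_{k<N}(1-u_k)\le(1-\bar u)^N.\qquad\square$$

## 4 Worst-case examples

In both examples of this section, all iterates and their gradients lie in the plane of the first two coordinates, which we denote by $(\xi,\eta)$. The matrix (5) maps this plane to itself, and $B_{k+1}s_k=y_k+\tau_ks_k$. If $g_{k+1}\ne0$ and $g_{k+1}^Ts_k=0$, it follows that

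$$d_{k+1}^T(y_k+\tau_ks_k)=0,\qquad d_{k+1}^Tg_{k+1}<0. \tag{18}$$

These conditions determine $d_{k+1}$ up to a positive factor, whatever $v_k>0$ is. For $\tau_k=0$, this observation underlies the examples in [6, 7].

### 4.1 Sharpness of the iteration bound

**Theorem 2.** *There is an absolute constant $K$ with the following property. Let $\delta\le1/2$, let $\omega$ be any modulus, and let $\varepsilon>0$. Put $t=\omega^{-1}(K\varepsilon)$, and suppose that $\Delta\ge10\varepsilon t$. Then there are a coercive function $f$, a point $x_0$ and an integer*

$$N\ge\frac\Delta2\Big(\frac1{\varepsilon t}+\frac1{C\varepsilon^pt^2}\Big) \tag{19}$$

*such that:*

*(i) Assumption 1 holds, with (11) valid on all of $\mathbb R^n$;*

*(ii) for every choice of the scaling parameters, Algorithm 1 has a run with $\|g_k\|=\varepsilon$ for $0\le k\le N$. Each of these $N$ steps ends at the first stationary point of the restriction of $f$ to the search ray.*

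*Proof.* Put

$$h=C\varepsilon^{p-1}t,\qquad \bar h=\min\{1,h\},\qquad N=\Big\lceil\frac{\Delta}{\varepsilon t\bar h}\Big\rceil .$$

Then (19) holds. We first build an orbit with unit steps and unit gradients, then interpolate it, and finally rescale.

*The orbit.* Let $\psi_0=\pi/2$, and define $\psi_{k+1}\in(0,\pi/2)$ by

$$\tan\psi_{k+1}=\frac{\sin\psi_k+h}{1+\cos\psi_k}. \tag{20}$$

The right side increases with $\psi_k$, and $\psi_1<\psi_0$. So the sequence $(\psi_k)$ decreases. We have $\tan\psi_1=1+h$ and, for $k\ge1$,

$$\tan\psi_{k+1}-h=\frac{\cos\psi_k}{1+\cos\psi_k}(\tan\psi_k-h).$$

Hence $\tan\psi_k\le h+2^{1-k}$ for $k\ge1$, and

$$\sum_{k<N}\sin\psi_k\le N\bar h+3. \tag{21}$$

Let $\phi_0=-\pi/4$ and $\phi_{k+1}=\phi_k+(-1)^k\psi_{k+1}$. The increments alternate in sign and decrease in size, so $|\phi_k|\le\pi/4$. Let $e_k$ and $e_k'$ be the unit vectors with polar angles $\phi_k$ and $\phi_k+(-1)^k\pi/2$. Starting from $\hat x_0=0$, $\hat g_0=-e_0$ and $\hat f_0=0$, define

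$$\hat x_{k+1}=\hat x_k+e_k,\qquad \hat g_{k+1}=-e_k',\qquad \hat f_{k+1}=\hat f_k-\tfrac12\sin\psi_k .$$

Comparing polar angles shows that, for all $k\ge0$,

$$e_{k+1}=\cos\psi_{k+1}\,e_k+\sin\psi_{k+1}\,e_k',\qquad \hat g_k=-\sin\psi_k\,e_k+\cos\psi_k\,e_k'. \tag{22}$$

In particular, $\hat g_k^Te_k=-\sin\psi_k<0$ and $\hat g_{k+1}^Te_k=0$. Also,

$$\hat g_{k+1}-\hat g_k+he_k=(\sin\psi_k+h)e_k-(1+\cos\psi_k)e_k',$$

so (20) and (22) give

$$e_{k+1}^T(\hat g_{k+1}-\hat g_k+he_k)=0. \tag{23}$$

*The interpolant.* Write $\hat x_k=(\xi_k,\eta_k)$, $\hat g_k=(\hat g_{k,1},\hat g_{k,2})$ and $e_k=(e_{k,1},e_{k,2})$. Note that $e_{k,1}\in[1/\sqrt2,1]$. Let $\chi(u)=3u^2-2u^3$. Let $Z$ be the odd $C^1$ function with

$$Z'(u)=\min\{1,\max\{0,2-|u|\}\}.$$

Then $Z(u)=u$ on $[-1,1]$, and $|Z|\le3/2$.

For $0\le k<N$ and $\xi=\xi_k+ue_{k,1}$ with $u\in[0,1]$, set

$$\begin{aligned}
G(\xi)&=\hat g_{k,2}+\chi(u)(\hat g_{k+1,2}-\hat g_{k,2}),\\
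Y(\xi)&=\eta_k+\chi(u)e_{k,2},\\
R(\xi)&=\hat f_k-(u-u^2/2)\sin\psi_k+G(\xi)(\chi(u)-u)e_{k,2}.
\end{aligned}$$

Extend $G$ and $Y$ as constants to the left of $\xi_0$ and to the right of $\xi_N$. On these two half-lines put $R(\xi)=\hat f_j+\hat g_{j,1}Z(\xi-\xi_j)$, with $j=0$ and $j=N$ respectively.

At every knot $\xi_k$ we have $G'=Y'=0$ and $R=\hat f_k$. The one-sided derivatives of $R$ at the two ends of $[\xi_k,\xi_{k+1}]$ are

$$\frac{-\sin\psi_k-\hat g_{k,2}e_{k,2}}{e_{k,1}}=\hat g_{k,1},\qquad \frac{-\hat g_{k+1,2}e_{k,2}}{e_{k,1}}=\hat g_{k+1,1}.$$

So $G$, $Y$ and $R$ are $C^1$ functions, and $|G|\le1$. Because $e_{k,1}\ge1/\sqrt2$, their derivatives are bounded and Lipschitz, with absolute constants.

Let $D\subset\mathbb R^n$ be a closed ball containing $\hat x_0,\dots,\hat x_N$. Let $\Psi$ be the Moreau envelope of the distance to $D$:

$$\Psi(x)=\min_{x'}\Big\{\operatorname{dist}(x',D)+\tfrac12\|x-x'\|^2\Big\}.$$

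This function is nonnegative and coercive, and it vanishes on $D$. Its gradient is bounded by $1$ and is $1$-Lipschitz. Define

$$F(x)=R(\xi)+G(\xi)Z(\eta-Y(\xi))+\Psi(x).$$

Then $F$ is coercive, and $\nabla F$ is bounded and Lipschitz with absolute constants. So there is an absolute constant $K$ such that

$$\|\nabla F(x)-\nabla F(x')\|\le K\min\{1,\|x-x'\|\}. \tag{24}$$

By construction $\nabla F(\hat x_k)=\hat g_k$ for $0\le k\le N$. On the $k$th segment we have $\eta-Y(\xi)=(u-\chi(u))e_{k,2}\in[-1,1]$, and therefore

$$F(\hat x_k+ue_k)=\hat f_k-(u-u^2/2)\sin\psi_k,\qquad 0\le u\le1. \tag{25}$$

Finally, $R\ge\hat f_N-3/2$, so $F\ge\hat f_N-3$.

*The run.* Put $f(x)=\varepsilon tF(x/t)$ and $x_k=t\hat x_k$. By (24) and the concavity of $\omega$,

$$\|\nabla f(x)-\nabla f(x')\|\le\omega(t)\min\{1,\|x-x'\|/t\}\le\omega(\|x-x'\|).$$

By (21) and $N\bar h\le\Delta/(\varepsilon t)+1$,

$$f(x_0)-\inf f\le\frac{\varepsilon t}2(N\bar h+9)\le\frac\Delta2+5\varepsilon t\le\Delta .$$

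This proves (i).

We have $g_k=\varepsilon\hat g_k$, and $d_0$ is a positive multiple of $e_0$. Suppose that $k<N$ and that $d_k$ is a positive multiple of $e_k$. By (25), $x_{k+1}$ is the first stationary point on the search ray, and

$$\Delta_k=-\tfrac12g_k^Ts_k,\qquad g_{k+1}^Ts_k=0.$$

So (2)–(3) hold and $\theta_k=0$. Consequently $\tau_k=C\varepsilon^p$ and

$$y_k+\tau_ks_k=\varepsilon(\hat g_{k+1}-\hat g_k+he_k).$$

By (18) and (23), $d_{k+1}$ is a positive multiple of $e_{k+1}$. Induction proves (ii). □

The bounds (16) and (19) have the same form. When $\varepsilon_0=0$, their length scales are $\omega^{-1}((1-\sigma)\varepsilon/12)$ and $\omega^{-1}(K\varepsilon)$. For small $\varepsilon$, a positive $\varepsilon_0$ changes only the constant in the first of these, because $r\le\omega(r)/\omega(1)$ for $r\le1$. In particular, the order $\varepsilon^{-p-2/\nu}$ in Corollary 1 is exact when $\delta\le1/2$.

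If $C=0$, then $h=0$ and the orbit is that of Diao [7]. The construction then works for every $N$, with $f(x_0)-\inf f\le5\varepsilon t$. So for $\delta\le1/2$ the hypothesis $C>0$ is necessary for any iteration bound in terms of $\omega$, $\Delta$ and $\varepsilon$.

### 4.2 The lower limit cannot be replaced by a limit

**Theorem 3.** *Let $p>0$ and $\delta<1/2$. There are a coercive $f\in C^\infty(\mathbb R^n)$ and a point $x_0$ such that, for every choice of the scaling parameters, Algorithm 1 has an infinite run with $\|g_k\|=1$ for all odd $k$.*

*Proof.* *The orbit.* Prescribe the abscissas

$$\xi_k=2^{-k}\quad(k\text{ odd}),\qquad \xi_k=(-1)^{k/2+1}(3+2^{-k})\quad(k\text{ even}).$$

Fix a small $\mu\in(0,1/2)$. The gradients with even index will be chosen so that

$$0<\|g_k\|+\|g_k\|^p\le\mu2^{-k^2}. \tag{26}$$

Start with $x_0=(-4,0)$, $e_0=(1,0)$, an arbitrary number $f_0$, and a negative multiple $g_0$ of $e_0$ satisfying (26).

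Suppose that $x_k$, $f_k$, $g_k$ and a unit vector $e_k$ with $g_k^Te_k<0$ are given. Let $x_{k+1}$ be the point with abscissa $\xi_{k+1}$ on the ray from $x_k$ along $e_k$; its existence is checked below. Put $f_{k+1}=f_k+\delta g_k^Ts_k$. Then (2) holds, and

$$\theta_k=(1-2\delta)g_k^Ts_k+g_{k+1}^Ts_k .$$

If $k$ is even, let $g_{k+1}$ be the unit normal to $e_k$ with positive second coordinate. Then (3) holds, $\theta_k<0$ and $\tau_k=C\|g_k\|^p$. By (18), $d_{k+1}$ is a positive multiple of

$$(1-g_k^Tg_{k+1})\,e_k-(\tau_kt_k-g_k^Te_k)\,g_{k+1}. \tag{27}$$

Let $e_{k+1}$ be the unit vector in this direction.

If $k$ is odd, let $g_{k+1}=\lambda(Cs_k-g_k)$, with $\lambda>0$ so small that $\theta_k\le0$ and that (26) holds at index $k+1$. Then $g_{k+1}^Ts_k>0$, so (3) holds. Since $\|g_k\|=1$, we have $\tau_k=C$ and

$$B_{k+1}s_k=g_{k+1}-g_k+Cs_k=(1+1/\lambda)g_{k+1}.$$

Hence $d_{k+1}$ is a positive multiple of $e_{k+1}:=-e_k$.

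Let $\ell_k$ be the line through $x_k$ with direction $e_k$. As long as the slopes of these lines lie in $[-1,1]$, we have $t_k\le7$. For odd $k$, $\ell_{k+1}=\ell_k$. For even $k$, (26) and (27) show that $e_{k+1}$ makes an angle $O(\mu2^{-k^2})$ with $e_k$, where the constant depends only on $C$. If $\mu$ is small enough, induction shows that all slopes lie in $[-1,1]$. The horizontal motion then reverses exactly at $x_2,x_4,\dots$, so each ray reaches the next prescribed abscissa.

Consecutive lines meet in the strip $|\xi|\le4$. Hence the lines converge to a line $\ell$, and on this strip $\ell_k$ differs from $\ell$ by $O(2^{-k^2})$ in height and slope. In particular, the iterates are bounded.

For even $k$, (26) gives $g_k^Ts_k=O(2^{-k^2})$. For odd $k$,

$$g_k^Ts_k=t_kg_k^T(e_k-e_{k-1})=O(2^{-(k-1)^2}).$$

After adding a constant to all the values $f_k$, we therefore have $f_k=O(2^{-(k-1)^2})$.

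*The interpolant.* Let $V(x)$ be the signed distance from $(\xi,\eta)$ to $\ell$, positive above $\ell$. Take $\varphi\in C^\infty(\mathbb R)$ equal to $1$ on $[-1,1]$ and to $0$ outside $[-2,2]$. Take $\Psi\in C^\infty(\mathbb R^n)$ that vanishes on an open ball containing the iterates and equals $\|x\|^2$ for large $\|x\|$. The function $F(x)=\varphi(\xi)V(x)+\Psi(x)$ is coercive. It vanishes near the even iterates and equals $V$ near the odd ones. By the estimates above,

$$|f_k-F(x_k)|+\|g_k-\nabla F(x_k)\|=O(2^{-(k-1)^2}).$$

Let $\beta\in C^\infty(\mathbb R^n)$ be supported in the unit ball and equal to $1$ near the origin. Put

$$f(x)=F(x)+\sum_{k\ge0}\beta\big(2^{k+2}(x-x_k)\big)\Big[f_k-F(x_k)+(g_k-\nabla F(x_k))^T(x-x_k)\Big].$$

For each $j$, the $k$th term has $C^j$ norm $O(2^{jk-(k-1)^2})$. So $f$ is a coercive $C^\infty$ function. The intervals $[\xi_k-2^{-k-2},\xi_k+2^{-k-2}]$ are pairwise disjoint, and hence so are the supports of the terms. Thus $f(x_k)=f_k$ and $\nabla f(x_k)=g_k$ for all $k$, and the orbit is a run of Algorithm 1 on $f$. □

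This function has bounded level sets and a gradient that is Lipschitz on them, yet the run has a nonstationary cluster point. So the restriction $p=0$ in the second assertion of Proposition 1 cannot be dropped.

## 5 Conclusion

When $C>0$, the rank-one augmentation in (5) is enough to make the Wolfe method with the TR, DT or MF scaling converge, in the sense $\liminf\|g_k\|=0$. This holds for every function that is bounded below and has a uniformly continuous gradient on its level set. The reason is that a short step at least doubles the cosine of the search angle, while the loss in a long step is controlled by the decrease of $f$.

For $\delta\le1/2$ the resulting iteration bound is sharp, and its exact order for $\nu$-Hölder gradients is $\varepsilon^{-p-2/\nu}$. In the worst case, therefore, $p=0$ is the best exponent, and no choice of the scaling parameter improves the order.

The bounds count iterations, not function evaluations within the line search. The level sets in Theorem 2 grow as $\varepsilon\to0$, and we have not determined the worst case when their diameter is fixed.

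## References

[1] Z. Aminifard, S. Babaie-Kafaki, S. Ghafoori, *An augmented memoryless BFGS method based on a modified secant equation with application to compressed sensing,* Appl. Numer. Math. **167** (2021) 187–201.

[2] N. Andrei, *New conjugate gradient algorithms based on self-scaling memoryless Broyden–Fletcher–Goldfarb–Shanno method,* Calcolo **57** (2020) 1–27.

[3] M.R. Arazm, S. Babaie-Kafaki, R. Ghanbari, *An extended Dai–Liao conjugate gradient method with global convergence for nonconvex functions,* Glas. Mat. **52** (2017) 361–375.

[4] Y. Carmon, J.C. Duchi, O. Hinder, A. Sidford, *Lower bounds for finding stationary points I,* Math. Program. **184** (2020) 71–120.

[5] C. Cartis, N.I.M. Gould, Ph.L. Toint, *On the complexity of steepest descent, Newton's and regularized Newton's methods for nonconvex unconstrained optimization problems,* SIAM J. Optim. **20** (2010) 2833–2852.

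[6] Y.-H. Dai, *Convergence properties of the BFGS algorithm,* SIAM J. Optim. **13** (2002) 693–701.

[7] R. Diao, *Counterexamples for BFGS-type methods under arbitrary strong Wolfe constants,* arXiv:2609.09686 (2026).

[8] J.C. Gilbert, J. Nocedal, *Global convergence properties of conjugate gradient methods for optimization,* SIAM J. Optim. **2** (1992) 21–42.

[9] M. Jourak, S. Nezhadhosein, F. Rahpeymaii, *A new version of augmented self-scaling BFGS method,* J. Math. Model. **11** (2023) 323–342.

[10] B. Li, T. Ni, Z. Zhang, *A modified nonlinear conjugate gradient algorithm for functions with non-Lipschitz gradient,* arXiv:2204.07930 (2022).

[11] D.H. Li, M. Fukushima, *A modified BFGS method and its global convergence in nonconvex minimization,* J. Comput. Appl. Math. **129** (2001) 15–35.

[12] F. Mannel, *A globalization of L-BFGS and the Barzilai–Borwein method for nonconvex unconstrained optimization,* arXiv:2401.03805 (2024).

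[13] Y. Nesterov, *Introductory Lectures on Convex Optimization,* Kluwer, Boston, 2004.

[14] J. Nocedal, S.J. Wright, *Numerical Optimization,* Springer, New York, 1999.

[15] M.J.D. Powell, *Some global convergence properties of a variable metric algorithm for minimization without exact line searches,* in: Nonlinear Programming, SIAM–AMS Proc. **9**, Amer. Math. Soc., Providence, 1976, 53–72.
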